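# Evaluating and Choosing Empirical Success Rules with Their Own Sample: Randomized Experiments with Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking statistical treatment rules by expected welfare requires the distribution of treatment response, yet the planner has only the sample to which the rules are applied. Manski (1999) left this circularity unresolved for his conditional (CS) and unconditional (US) empirical success rules. This paper studies how far it can be resolved in his setting: a classical experiment with two treatments, a known distribution on a finite covariate space, and outcomes that are bounded but otherwise unrestricted.

With $n$ subjects per covariate value and treatment, the expected welfare of any rule that depends monotonically on the sample averages can be estimated with bias at most $2^{-n+O(\log n)}$. The base 2 is optimal. For some rules that use more than averages, bias of order $n^{-1/2}$ is unavoidable. A stabilized estimator yields a single rule that, in every population, comes within $O(N^{-1/2}\log^3N)$ of the CS rule, the US rule, and a class of data-dependent shrinkage hybrids. Here $N$ is the total sample size, divided equally between treatments. The bound does not depend on the number of covariate values and is optimal for this class up to the logarithm. It holds whenever subjects are drawn at random from the whole population. Under proportional stratified sampling it holds if every sub-sample has at least $6\log N$ subjects, and a requirement of logarithmic order is necessary.

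## 1. Introduction

This paper asks whether one experimental sample can serve both to apply a statistical treatment rule (STR) and to decide which rule to apply.

Manski (1999) evaluated STRs by their expected welfare. His CS rule gives each covariate group, or cell, the treatment with the higher sample average in that cell. His US rule gives everyone the treatment with the higher overall average. Either may be the better rule, depending on the unknown population. He asked whether hybrids might do better, and he closed by asking how a planner holding only a sample should choose among rules. He considered plugging in a bootstrap estimate, observed that this lacks a finite-sample justification, and suggested that there may be no fully satisfactory answer.

Much later work compares rules by maximum regret (Manski, 2004; Stoye, 2009). That criterion does not reveal which rule is better in the population at hand. Kitagawa and Tetenov (2018) showed that one can come within order $\sqrt{d/N}$ of the best member of a class of fixed assignments with VC dimension $d$. The CS rule can produce any assignment of the $K$ cells, so this gives only $\sqrt{K/N}$. That is the order of the whole loss that pooling might prevent.

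The closest work follows Robbins (1951). Gupta, Huang, and Rusmevichientong (2021) and Chen, Lei, Sudijono, Sun, and Xie (2025) correct in-sample welfare for its optimism. The latter obtain nearly parametric regret over classes of cutoff rules when the cell estimates are normal with known variances, and they also treat Poisson counts. For general outcome distributions, both papers rely on normal approximation, whose error does not average out across cells.

Distribution-free methods instead withhold an observation (Johns, 1957; Ignatiadis, Saha, Sun, and Muralidharan, 2023). This evaluates a rule at the wrong cell size, and it can be noisy. For histogram classifiers, the analog of the CS rule, the worst-case root mean square error of the leave-one-out estimate has order $N^{-1/4}$ (Devroye, Györfi, and Lugosi, 1996, Chapter 24).

I show that the nearly parametric rate requires no model for the outcomes. The reason is a fact about sums that I have not found in the literature: from $n-1$ independent draws of any real random variable, one can estimate the distribution function of the sum of $n$ draws with uniformly exponentially small bias. An observation, or a block of observations, can therefore be withheld almost without changing the rule being evaluated.

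Section 2 describes the problem. Section 3 develops the estimators. Section 4 contains the main finding, Proposition 2. It extends the rate $\sqrt{d/N}$, up to logarithms, to classes of monotone rules that use each cell's own sample averages. Section 4 also shows what cannot be done. In particular, fixing small sub-sample sizes in advance creates an identification problem that random sampling avoids.

## 2. The Problem of Choosing a Rule

### 2.1. The Population and the Experiment

The treatments are $t=0,1$. The covariate space $X$ has $K$ elements, with known probabilities $P(x)>0$. Outcomes lie in $[0,1]$, and $\mu_{xt}=E[y(t)\mid x]$. Subjects are drawn independently under one of two sampling processes $Q$.

* *Stratified sampling:* a fixed number $N_{xt}\ge1$ of persons with covariate $x$ receive treatment $t$.
* *Random sampling:* a fixed number $N_t\ge1$ of persons from the whole population receive treatment $t$. The counts $N_{xt}$ are then random.

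Let $N$ be the total number of subjects. Let $\bar y_{xt}$ be the average outcome in sub-sample $(x,t)$, set to zero if that sub-sample is empty. Under the two processes respectively, define

$$\sigma^2=\sum_xP(x)^2(N_{x0}^{-1}+N_{x1}^{-1}),\qquad \sigma^2=N_0^{-1}+N_1^{-1}.\tag{1}$$

Always $\sigma\ge2/\sqrt N$. Equality holds when $N_{xt}=NP(x)/2$ or $N_t=N/2$, respectively. I call these designs *balanced*.

An STR $\zeta$ uses the sample to assign a treatment $\zeta_x$ to each cell. Its expected welfare is

$$W(P,Q,\zeta)=E\sum_xP(x)\mu_{x\zeta_x}.\tag{2}$$

The CS rule sets $\zeta_x=1[\bar y_{x1}\ge\bar y_{x0}]$. The US rule sets $\zeta_x=1[\bar y_1\ge\bar y_0]$, where $\bar y_t=\sum_xP(x)\bar y_{xt}$. Throughout, $C$ denotes an absolute constant that may change between appearances.

### 2.2. Menus of Rules

A *cell rule* is a function $\tau(x,n_0,n_1,v_0,v_1)\in\{0,1\}$ that is nondecreasing in $v_1$ and nonincreasing in $v_0$. It assigns treatment $\tau_x=\tau(x,N_{x0},N_{x1},\bar y_{x0},\bar y_{x1})$ to cell $x$. Its realized, or ex post, welfare is

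$$V(\tau)=\sum_xP(x)\mu_{x\tau_x}.\tag{3}$$

A *menu* $\mathcal M$ is a countable set of cell rules with VC dimension at most $d$, where $d\ge1$. By Sauer's lemma, its members display at most $(m+1)^d$ patterns of values on any $m$ arguments.

An STR *draws on* $\mathcal M$ if, in every sample, its assignment agrees with that of some member of $\mathcal M$. The member may depend on the whole sample in any way.

The leading example is the *cutoff menu*

$$\tau=1[v_1-v_0\ge\beta\, s(x,n_0,n_1)],\qquad\beta\in\mathbb Q\cup\{-\infty,\infty\},\tag{4}$$

where $s$ is a specified positive function. These rules are nested, so $d=1$. Irrational cutoffs would produce no further assignments.

The CS and US rules draw on this menu, as does every procedure that selects between them. So does every shrinkage rule that assigns treatment 1 when

$$(\bar y_{x1}-\bar y_{x0})+\gamma\, s(x,N_{x0},N_{x1})(\bar y_1-\bar y_0)\ge0,$$

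however the number $\gamma$ is computed from the data. Other menus let the cutoff depend linearly on several cell attributes. Menus whose members depend only on $x$ are the classes of Kitagawa and Tetenov (2018).

### 2.3. The Plug-in Prescription

Choosing by the ordinary bootstrap can cause a loss that does not shrink as cells accumulate.

*Example:* Let $P(x)=1/K$ and $N_{xt}=n$. In every cell let $y(0)=1/2$, and let $y(1)$ be Bernoulli with mean $1/2+\epsilon/\sqrt n$, where $\epsilon>0$. Let $K\to\infty$ and then $n\to\infty$. By the law of large numbers and the central limit theorem, $\sqrt n$ times the bootstrap estimate of $W(P,Q,\mathrm{CS})-W(P,Q,\mathrm{US})$ tends to

$$E[(\epsilon+Z/2)\Phi(2\epsilon+Z)]-\epsilon,$$

where $Z$ is standard normal with distribution function $\Phi$. This expression equals $1/(4\sqrt\pi)$ at $\epsilon=0$. For small $\epsilon$ the planner therefore chooses the CS rule, losing about $\epsilon\Phi(-2\epsilon)/\sqrt n$ relative to the US rule. ∎

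## 3. Evaluating a Rule with Its Own Sample

Consider one sub-sample $y_1,\dots,y_n$, with population mean $\mu$. Holding other data fixed, its contribution to expected welfare has the form $\mu\,E[g(\bar y)]$, where $g$ is the probability of choosing its treatment. An unbiased estimate would be immediate with $n+1$ observations. The task is to manage with $n$.

### 3.1. Resampling with Signed Weights

I use two classical results.

**Markov's Theorem:** A real polynomial $q$ of degree at most $n$ satisfies $\max|q'|\le(2n^2/\ell)\max|q|$ on any interval of length $\ell$.

**Carathéodory's Theorem:** If $1+c_1z+c_2z^2+\cdots$ is analytic with positive real part in the open unit disc, then $|c_n|\le2$ for all $n\ge1$.

Let $A(L,n)$ be the set of vectors of $L$ nonnegative integers summing to $n$. Such a vector $a$ records how many times each of $L$ numbers enters a resample of size $n$. Write $u^a=\prod_lu_l^{a_l}$ and $\kappa(L,n)=2+(L+2)\log(n+1)$.

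The first lemma reduces questions about arbitrary distributions on the line to questions about the unit circle.

**Lemma 1:** Let $g:\mathbb R\to[0,1]$ be nondecreasing.

(a) For any real weights $\nu$ on $A(L,n)$ and any $z\in\mathbb R^L$,

$$\Big|\sum_a\nu(a)g(a\cdot z)\Big|\le\kappa(L,n)\max_{|u_1|=\dots=|u_L|=1}\Big|\sum_a\nu(a)u^a\Big|.\tag{5}$$

(b) For any real weights $\nu$ on $A(n,n)$ and any i.i.d. real random variables $y_1,\dots,y_n$,

$$\Big|\sum_a\nu(a)E[g(a\cdot y)]\Big|\le24n^5\sup_U\Big|\sum_a\nu(a)\prod_iE[U^{a_i}]\Big|,\tag{6}$$

where $U$ ranges over random variables on the complex unit circle. ∎

Part (a) uses the integer-weight argument of Muroga, Toda, and Takasu (1961). Part (b) interpolates in the reciprocal of a sample size, a device used for a different purpose by Zhandry (2012).

*Proof:* (a) Since $g=\int_0^11[g>s]\,ds$ and $A(L,n)$ is finite, it suffices to consider $g(v)=1[v\ge c]$.

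Impose on $(w,w_0)\in\mathbb R^{L+1}$ the inequality $a\cdot w-w_0\ge0$ for each $a$ with $a\cdot z\ge c$, and $a\cdot w-w_0\le-1$ for every other $a$. A large multiple of $(z,c)$ solves this system. Hence the system has a basic solution, obtained by solving a nonsingular square subsystem of equalities and setting the other coordinates to zero.

Multiplying this solution by the absolute value of the subsystem's determinant gives another solution. By Cramer's rule, its nonzero coordinates are integer determinants of order at most $L+1$, with rows of length at most $\sqrt{n^2+2}\le n+1$. Hadamard's inequality bounds them by $(n+1)^{L+1}$. Thus each $a\cdot w-w_0$ is an integer of absolute value at most $R=(n+1)^{L+2}$.

Let $D(\theta)=\sum_{j=0}^Re^{-2\pi ij\theta}$. Then

$$1[a\cdot z\ge c]=\int_0^1e^{2\pi i(a\cdot w-w_0)\theta}D(\theta)\,d\theta.$$

For $|\theta|\le1/2$ we have $|D(\theta)|\le\min\{R+1,1/(2|\theta|)\}$. Hence $\int_0^1|D|\le1+\log(R+1)\le\kappa(L,n)$. Summing against $\nu$, with $u_l=e^{2\pi iw_l\theta}$, gives (5).

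(b) Let $B(F)$ be the sum on the left of (6) when $y_i$ has distribution $F$. Let $S$ be the supremum on the right.

First suppose that $y_i=z_{I_i}$, where the $I_i$ are i.i.d. on $\{1,\dots,L\}$. Then $a\cdot y=a'\cdot z$, where $a'_l=\sum_{i:I_i=l}a_i$. Averaging over the $I_i$ turns $\nu$ into weights $\nu'$ on $A(L,n)$, and

$$\sum_{a'}\nu'(a')u^{a'}=\sum_a\nu(a)\prod_iE[U^{a_i}],\qquad U=u_{I_1}.$$

Part (a) gives $|B(F)|\le\kappa(L,n)S$.

For general $F$, write $B(F)=E[h(y_1,\dots,y_n)]$ with $h$ bounded. Let $F_L$ be the empirical distribution of $L$ independent draws from $F$. Classify $n$ draws from $F_L$ by which of their indices coincide. This gives $E[B(F_L)]=q(1/L)$, where

$$q(s)=\sum_\pi h_\pi\,s^{n-|\pi|}\prod_{j=1}^{|\pi|-1}(1-js).$$

Here $\pi$ ranges over partitions of $\{1,\dots,n\}$, and $|\pi|$ is the number of parts. The number $h_\pi$ is the mean of $h$ when arguments in the same part are equal and different parts are independent draws from $F$. Thus $q$ has degree less than $n$, and $q(0)=B(F)$.

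Let $q^*$ be the maximum of $|q|$ on $[0,1/(2n^2)]$. Markov's Theorem gives $|q'|\le4n^4q^*$ there. Every point of this interval lies within $1/(8n^4)$ of some $1/L$ with $2n^2\le L\le8n^4$. Therefore $q^*\le\kappa(8n^4,n)S+q^*/2$. Finally, $2\kappa(8n^4,n)\le24n^5$. Q.E.D.

### 3.2. A Nearly Unbiased Estimate of Expected Welfare

Suppose sampling is stratified. Call an STR *monotone* if it depends on the data only through the averages $\bar y_{xt}$, and its probability of assigning $t$ to $x$ is nondecreasing in $\bar y_{xt}$.

The CS and US rules are monotone. So is maximization of empirical welfare over any fixed set of feasible assignments, with ties broken in a fixed order.

For sub-sample $(x,t)$, write $n=N_{xt}$ and list its outcomes as $y_1,\dots,y_n$ in the order drawn. Let $g(v)$ be the probability that the rule assigns $t$ to $x$ when $\bar y_{xt}$ is replaced by $v$. Define

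$$G_{xt}=-y_n\sum_{r=1}^{n-1}(-2)^{r-n}\sum_{\substack{a_1+\dots+a_r=n\\a_1,\dots,a_r\ge1}}g\Big(\frac{a_1y_1+\dots+a_ry_r}n\Big).\tag{7}$$

For example, when $n=3$,

$$G_{xt}=y_3\Big[\tfrac12g\big(\tfrac{2y_1+y_2}3\big)+\tfrac12g\big(\tfrac{y_1+2y_2}3\big)-\tfrac14g(y_1)\Big].$$

**Proposition 1:** Under stratified sampling, for every monotone STR $\zeta$ and every population,

$$\Big|E\sum_{x,t}P(x)G_{xt}-W(P,Q,\zeta)\Big|\le48\sum_{x,t}P(x)N_{xt}^5\,2^{-N_{xt}}.\tag{8}$$

∎

The Appendix proves this and the later propositions. Formula (7) plays the part that Stein's identity plays for normal data. It requires neither a likelihood nor continuity of the rule.

### 3.3. A Stable Estimate

The weights in (7) have exponentially large absolute sum, so small bias does not ensure a small error. The next weights give up some bias to gain stability.

Let $k\ge1$ and $b=12k$. For $l=1,\dots,3k-1$ and $j=0,\dots,k$, put

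$$A_l=\tfrac14(u_{2l-1}+u_{2l})^2,\qquad B_l=-\tfrac14(u_{2l-1}-u_{2l})^2,\qquad s_j=\sum_{i=0}^j\binom{3k}i.$$

Define weights $\nu_k$ on $A(b,b)$ by

$$\sum_a\nu_k(a)u^a=u_{6k-1}^2\prod_{i=6k}^{12k-1}u_i\sum_{\substack{S\subset\{1,\dots,3k-1\}\\|S|\le k}}\frac{s_{|S|}}{\binom{3k-1}{|S|}}\prod_{l\in S}B_l\prod_{l\notin S}A_l.\tag{9}$$

If $\nu_k(a)\ne0$, then every $a_i\le2$ and $a_b=0$. Thus the last of the $b$ numbers is never used.

**Lemma 2:** The polynomial (9) has modulus at most 3 when all $|u_i|=1$. For every random variable $U$ on the unit circle,

$$\Big|(EU)^b-\sum_a\nu_k(a)\prod_iE[U^{a_i}]\Big|\le3^{-k}.\tag{10}$$

∎

*Proof:* For $1\le i\le k$ we have $\binom{3k}{i-1}\le\frac12\binom{3k}i$. Hence $s_j\le2\binom{3k}j\le3\binom{3k-1}j$ for $j\le k$. The parallelogram law gives $|A_l|+|B_l|=1$. These two facts prove the first claim.

Now let the $u_i$ be independent copies of $U$. Put $\phi=EU$, $\alpha=EA_l$, and $\beta=EB_l$. Then $\alpha+\beta=\phi^2$ and $\alpha-\beta=E[U^2]$. The mean of (9) is

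$$\phi^{6k}(\alpha-\beta)\sum_{j\le k}s_j\beta^j\alpha^{3k-1-j}=\phi^{6k}\Big[\sum_{j\le k}\binom{3k}j\beta^j\alpha^{3k-j}-s_k\beta^{k+1}\alpha^{2k-1}\Big].$$

Compare this with $\phi^b=\phi^{6k}(\alpha+\beta)^{3k}$. Let $r=E|B_l|=(1-|\phi|^2)/2$, so that $|\beta|\le r$ and $|\alpha|\le1-r$. Since $s_k\le2\binom{3k}{k+1}$, the difference has modulus at most

$$3(1-2r)^{3k}\sum_{j>k}\binom{3k}jr^j(1-r)^{3k-j}\le3(1-2r)^{3k}\,\frac{(1+2r)^{3k}}{3^{k+1}}\le3^{-k}.$$

Q.E.D.

I apply these weights to blocks of observations. Take an i.i.d. sample of size $n\ge b$ in $[0,1]$, with population mean $\mu$. Form $b$ blocks of length $m=\lfloor n/b\rfloor$, with sums $Z_1,\dots,Z_b$. Let $R$ be the sum of the remaining observations. Put $\bar y(a)=(a\cdot Z+R)/n$ and $\tilde y=Z_b/m$, and define

$$H(g)=\bar y\,g(\bar y)-\sum_a\nu_k(a)\,[\bar y(a)-\tilde y]\,g(\bar y(a)).\tag{11}$$

This is in-sample welfare less a resampling estimate of its optimism, as in Efron (1983), but with signed weights.

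**Lemma 3:** For nondecreasing $g:[0,1]\to[0,1]$, let $e(g)=H(g)-\mu g(\bar y)$. Then $|E[e(g)]|\le Ce^{-k}$. Moreover, a single random variable $e^*$ satisfies

$$|e(g)|\le e^*\ \text{ for all such }g,\qquad E[(e^*)^2]\le Cb^5/n.\tag{12}$$

∎

*Proof:* With $f(v)=(v-\mu)g(v)$,

$$e(g)=\Big[f(\bar y)-\sum_a\nu_k(a)f(\bar y(a))\Big]+(\tilde y-\mu)\sum_a\nu_k(a)g(\bar y(a)).$$

The last term has mean zero, because its sum does not involve $Z_b$.

For the bracket, note that $\bar y=\bar y(1,\dots,1)$ and that all the averages lie in $[0,1]$. On that interval, $f$ is the difference of $vg(v)$ and $\mu g(v)$. Both are nondecreasing with values in $[0,1]$. Condition on $R$, and apply (6) and (10) to the i.i.d. block sums. The mean of the bracket is at most $48b^53^{-k}\le Ce^{-k}$ in absolute value.

All averages appearing in (11) as arguments of $g$ lie within

$$\Delta=\frac1n\Big(2\sum_i|Z_i-m\mu|+|R-ER|\Big)$$

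of $\mu$. On this range, $f$ is the difference of $(v-\mu+\Delta)g(v)$ and $\Delta g(v)$. These are nondecreasing, with values in $[0,2\Delta]$ and $[0,\Delta]$. By (5) and the first claim of Lemma 2,

$$|e(g)|\le e^*\equiv10\,\kappa(b,b)\,(\Delta+|\tilde y-\mu|).$$

Both $\Delta$ and $\tilde y-\mu$ have second moment at most $Cb/n$, and $\kappa(b,b)\le Cb^2$. Q.E.D.

## 4. Choosing a Rule by Its Estimated Welfare

### 4.1. A Rule That Nearly Matches Every Rule Drawing on the Menu

For a cell rule $\tau$, let $g(v)$ indicate that $\tau$ assigns $t$ to $x$ when $\bar y_{xt}$ is replaced by $v$. This function is nondecreasing for either $t$. Let $H_{xt}(\tau)$ be the estimate (11) for sub-sample $(x,t)$, computed with

$$k_{xt}=\min\{\lfloor N_{xt}/12\rfloor,\lceil\log N\rceil\}.$$

If $k_{xt}=0$, omit the correction term. Under stratified sampling, set

$$\hat V(\tau)=\sum_{x,t}P(x)H_{xt}(\tau).\tag{13}$$

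Under random sampling, I handle small sub-samples by the leave-one-out device of Good (1953). Let $b^*=12\lceil\log N\rceil$. Let $\tau_x^{-j}$ be the treatment assigned to $x$ when subject $j$ is deleted. Set

$$\hat V(\tau)=\sum_{x,t}\Big\{1[N_{xt}\ge b^*]P(x)H_{xt}(\tau)+\frac{1[N_{xt}\le b^*]}{N_t}\sum_{j\in(x,t)}y_j1[\tau_x^{-j}=t]\Big\},\tag{14}$$

where the inner sum runs over sub-sample $(x,t)$.

In either case, $\hat V$ takes finitely many values on $\mathcal M$. Let $\zeta^*$ be the STR that applies the first maximizer in a fixed enumeration of $\mathcal M$.

**Proposition 2:** Let $\mathcal M$ be a menu with VC dimension at most $d$. Define

$$\varepsilon=\begin{cases}C\sqrt d\,\sigma\log^3N&\text{under random sampling},\\[2pt]C\sqrt d\,\sigma\log^3N+C\sum_{x,t}P(x)e^{-N_{xt}/12}&\text{under stratified sampling}.\end{cases}$$

For a suitable absolute constant $C$, and in every population,

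$$E\sup_{\tau\in\mathcal M}|\hat V(\tau)-V(\tau)|\le\varepsilon.\tag{15}$$

Consequently, for every STR $\zeta$ that draws on $\mathcal M$,

$$W(P,Q,\zeta^*)\ \ge\ E\sup_{\tau\in\mathcal M}V(\tau)-2\varepsilon\ \ge\ W(P,Q,\zeta)-2\varepsilon.\tag{16}$$

∎

The middle expression compares $\zeta^*$ with a planner who selects from the menu knowing both the population and the realized sample. Thus $\zeta^*$ is nearly best ex ante, and its ex post shortfall has mean at most $2\varepsilon$.

**Corollary:** Let $\mathcal M$ be a cutoff menu and let the design be balanced. Suppose that sampling is random, or that it is stratified with every $N_{xt}\ge6\log N$. Then, for every $K$ and every population,

$$W(P,Q,\zeta^*)\ge\max\{W(P,Q,\mathrm{CS}),W(P,Q,\mathrm{US})\}-\frac{C\log^3N}{\sqrt N}.\tag{17}$$

The same bound holds against every selection or shrinkage rule that draws on this menu. ∎

### 4.2. Limits to Evaluation and Choice

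**Proposition 3:** (a) Under either sampling process, every STR falls short of one of the two constant rules by at least $1/(32\sqrt N)$ in some population.

In the remaining parts, sampling is stratified with $P(x)=1/K$ and $N_{xt}=n$, and $K$ is arbitrary.

(b) Every estimator of $W(P,Q,\mathrm{CS})$ has absolute bias at least $2^{-n}/(16\sqrt n)$ in some population.

(c) Every STR falls short of some fixed rule $1[\bar y_{x1}-\bar y_{x0}\ge\beta]$ by at least $2^{-n}/(16\sqrt n)$ in some population.

(d) Every STR falls short of the better of the CS and US rules by at least $4^{-n}/8-e^{-K/8}$ in some population.

(e) There is an STR whose choice in each cell uses only that cell's data, such that every estimator of its expected welfare has absolute bias at least $1/(128\sqrt n)$ in some population. ∎

Part (a) shows that the guarantee against the cutoff menu has the best possible order, apart from the logarithm. Part (b) shows that the base 2 in Proposition 1 is exact. The proof needs only a binary treatment outcome and a constant control outcome. Arbitrary bounded outcomes therefore raise the smallest attainable worst-case bias by at most a power of $n$.

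Parts (c) and (d) describe an identification problem. With $n$ fixed, no number of cells enables a planner to match the better of the CS and US rules in all populations. In these designs, (17) cannot hold unless $n$ is at least of order $\log N$. The exponent in (c) is also exact: the Appendix shows that a shortfall of at most $192n^52^{-n}$ is attainable as $K\to\infty$. Under random sampling the problem disappears, because cells that happen to receive one more subject reveal how a rule performs in the others.

Part (e) shows that some restriction on the measure of empirical success is needed. Uncorrected in-sample welfare has bias at most $1/\sqrt n$ for every STR, and for unrestricted rules no estimator improves on that order. Luo and Barber (2024) give related impossibility results for black-box evaluation. In part (e), the evaluator knows the rule completely.

### 4.3. Open Questions

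I have not determined the best power of the logarithm in Proposition 2. Its constants are large, and the number of terms in (11) can grow as a power of $N$. The results establish what is attainable, but practical use will need better constants and faster computation.

Rules that use estimated variances of nonbinary outcomes lie outside Propositions 1 and 2. It would be useful to know whether they behave like the CS rule or like the rule in Proposition 3(e). The case of an unknown covariate distribution is also open.

## Appendix: Proofs of the Propositions

### Proposition 1

For $U$ on the unit circle, let $\phi_j=E[U^j]$. The function

$$\Gamma(z)=1+2\sum_{j\ge1}\phi_jz^j=E\Big[\frac{1+zU}{1-zU}\Big]$$

has positive real part in the unit disc, and hence so does $1/\Gamma$. Coefficient bounds obtained from this reciprocal are familiar in function theory (Libera and Złotkiewicz, 1982).

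The coefficient of $z^n$ in $1/\Gamma$ is $\sum_{r=1}^n(-2)^r\sum\phi_{a_1}\cdots\phi_{a_r}$, where the inner sum is over positive integers with total $n$. Apply Carathéodory's Theorem and divide by $2^n$:

$$\Big|\phi_1^n+\sum_{r=1}^{n-1}(-2)^{r-n}\sum\phi_{a_1}\cdots\phi_{a_r}\Big|\le2^{1-n}.$$

Lemma 1(b) now gives, for every distribution on the line and every nondecreasing $g$ with values in $[0,1]$,

$$\Big|E[g(\bar y)]+\sum_{r=1}^{n-1}(-2)^{r-n}\sum E\,g\Big(\frac{a_1y_1+\dots+a_ry_r}n\Big)\Big|\le48n^52^{-n}.\tag{A1}$$

Condition on all sub-samples other than $(x,t)$, so that $g$ in (7) is fixed. The observation $y_n$ is independent of the sum it multiplies and has mean $\mu_{xt}\in[0,1]$. By (A1), the conditional mean of $G_{xt}$ is within $48n^52^{-n}$ of $\mu_{xt}E[g(\bar y_{xt})]$. Taking expectations and summing with weights $P(x)$ proves (8). Q.E.D.

### Proposition 2

I use a standard maximal inequality. Let $f_x(\cdot)$, $x\in X$, be independent random functions on $\mathcal M$. Suppose that the vector $(f_x(\tau))_x$ takes at most $J$ values as $\tau$ varies, where $J$ may be random. Then

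$$E\sup_\tau\Big|\sum_x[f_x(\tau)-Ef_x(\tau)]\Big|\le\Big[8\,E\log(2J)\,\sum_xE\sup_\tau f_x(\tau)^2\Big]^{1/2}.\tag{A2}$$

Indeed, symmetrization bounds the left side by $2E\sup_\tau|\sum_x\epsilon_xf_x(\tau)|$, with independent random signs $\epsilon_x$. Given the functions, Hoeffding's lemma bounds the expected supremum by $[2\log(2J)\sum_x\sup_\tau f_x(\tau)^2]^{1/2}$. The Cauchy–Schwarz inequality then gives (A2).

It suffices to bound the part of $\hat V-V$ belonging to one treatment $t$. Condition throughout on all data for the other treatment.

*Stratified sampling:* Put

$$f_x(\tau)=P(x)\{H_{xt}(\tau)-\mu_{xt}1[\tau_x=t]\}.$$

A cell with $k_{xt}=0$ has $|f_x|\le P(x)=P(x)e^{-k_{xt}}$.

For every other cell, Lemma 3 applies with $b\le b^*$. Such a function $f_x$ depends on $\tau$ only through its values at no more than $3^{b^*}$ arguments. There are at most $N$ such cells, so $J\le(3^{b^*}N+1)^d$ and $\log(2J)\le Cd\log N$. Lemma 3 and (A2) give

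$$E\sup_\tau\Big|\sum_xf_x(\tau)\Big|\le C\sqrt d\,\log^3N\Big[\sum_x\frac{P(x)^2}{N_{xt}}\Big]^{1/2}+C\sum_xP(x)e^{-k_{xt}}.\tag{A3}$$

Since $e^{-k_{xt}}\le e^{1-N_{xt}/12}+1/N$ and $1/N\le\sigma$, this proves (15).

*Random sampling, large sub-samples:* Write $n=N_t$. Conditional on all subjects' covariates, (A3) applies to the cells with $N_{xt}\ge b^*$. For these cells, $e^{-k_{xt}}\le1/N$. Because $N_{xt}$ is binomial,

$$E\big[1[N_{xt}\ge1]/N_{xt}\big]\le2E[1/(N_{xt}+1)]\le2/(nP(x)).$$

By Jensen's inequality, these terms contribute at most $C\sqrt{d/n}\,\log^3N$.

*Random sampling, small sub-samples:* Regard the subjects as the first $n$ members of an infinite i.i.d. sequence. Using the first $r$ members, of whom $m_x$ fall in cell $x$, define

$$D_x^r(\tau)=\frac{1[m_x\le b^*]}n\sum_{j\le r:\,x_j=x}y_j1[\tau_x^{-j}=t],\qquad L_x^r(\tau)=P(x)\mu_{xt}1[m_x<b^*]\,1[\tau_x=t].$$

The remaining error is $\sum_x(D_x^n-L_x^n)$. Note that $0\le D_x^r\le b^*/n$ and $0\le L_x^r\le P(x)$.

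If $P(x)>4b^*/n$, Chernoff's bound gives $\Pr(N_{xt}\le b^*)\le e^{-b^*}$. Such cells contribute at most $e^{-b^*}\le1/N$ to the expected supremum.

Now restrict attention to cells with $P(x)\le4b^*/n$. Adding one subject changes $\sum_x(D_x^r-L_x^r)$ by at most $8b^*/n$, for every $\tau$. Hence $r=n$ may be replaced by an independent Poisson variable with mean $n$, at an expected cost of at most $8b^*/\sqrt n$.

After this replacement the cells are independent, and $m_x$ is Poisson with mean $nP(x)$. Let $\pi_x(m)$ be the probability that $\tau$ assigns $t$ to $x$ when this sub-sample has $m$ subjects. A deleted outcome is independent of the others in its cell. The Poisson identity $E[m_xh(m_x-1)]=nP(x)E[h(m_x)]$ therefore gives

$$ED_x^r=\frac{\mu_{xt}}nE\big[m_x1[m_x\le b^*]\pi_x(m_x-1)\big]=EL_x^r.\tag{A4}$$

Apply (A2) to $f_x=D_x^r-L_x^r+L_x^0$. The function $L_x^0$ is nonrandom, so (A4) gives $f_x-Ef_x=D_x^r-L_x^r$.

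The function $f_x$ vanishes when $m_x=0$. Otherwise it involves at most $m_x+2\le3m_x$ arguments of $\tau$. Thus $J\le(3r+1)^d$ and $E\log(2J)\le Cd\log N$. Also,

$$E\sup_\tau f_x^2\le E\Big(\frac{m_x1[m_x\le b^*]}n+P(x)\Big)^2\le\frac{10b^*P(x)}n.$$

The bound in (A2) is then at most $C\sqrt{d/n}\,\log N$. Adding the contributions proves (15).

Finally, a maximizer of $\hat V$ has realized welfare at least $\sup V-2\sup|\hat V-V|$. An STR drawing on $\mathcal M$ has realized welfare at most $\sup V$. Taking expectations gives (16). Q.E.D.

### Proposition 3

*Part (a):* For $0<\delta\le1/4$, the Kullback–Leibler divergence between Bernoulli distributions with means $1/2\pm\delta$ is at most $16\delta^2$. By Pinsker's inequality, the two probability functions $p_\pm$ of a sample of size at most $1/(16\delta^2)$ satisfy

$$\sum\min(p_+,p_-)\ge1/4.\tag{A5}$$

In every cell let $y(0)=1/2$ and let $y(1)$ be Bernoulli with common mean $1/2\pm\delta$, where $\delta=1/(4\sqrt N)$. A constant rule is optimal in each population. By (A5), the average shortfall of any STR across the two populations is at least $\delta/8$.

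*Parts (b)–(d):* I use Chebyshev moment matching. Davezies, D'Haultfœuille, and Laage (2021) study the same missing-moment problem in panel logit models.

Let $y(0)$ equal a constant $\lambda$, and let $y(1)$ be Bernoulli with mean $p_x$. Draw the $p_x$ independently from one of two distributions $F_\pm$. Under $F_\pm$, $p=(1+\cos\omega)/2$, where $\omega$ has density $[1\pm\cos((n+1)\omega)]/\pi$ on $[0,\pi]$. Their average $F_0$ is the Beta$(1/2,1/2)$ distribution.

Let $f$ be a polynomial of degree at most $n+1$, with coefficient $c$ on $p^{n+1}$. Orthogonality of cosines gives

$$\int f\,dF_\pm=\int f\,dF_0\pm c\,4^{-n-1}.\tag{A6}$$

Probabilities of a cell's data are polynomials of degree at most $n$. The entire sample therefore has the same distribution under the two priors.

For (b), take $\lambda=1/2$. Expected welfare under the CS rule is $1/2$ plus the average over cells of

$$(p_x-1/2)\Pr[\mathrm{Bin}(n,p_x)\ge\lceil n/2\rceil].$$

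The leading coefficient of this polynomial has absolute value $\binom{n-1}{\lceil n/2\rceil-1}\ge2^n/(4\sqrt n)$. By (A6), the two prior means of $W(P,Q,\mathrm{CS})$ differ by at least $2^{-n}/(8\sqrt n)$. Every estimator has the same mean under both priors, which proves (b).

For (c) and (d), fix $s\in\{0,\dots,n\}$ and take $\lambda=(s+1/2)/(n+1)$. This is the posterior mean of $p$ under $F_0$ after $s$ successes. Define

$$\gamma_j^\pm=\int(p-\lambda)\binom njp^j(1-p)^{n-j}dF_\pm=\gamma_j^0\pm(-1)^{n-j}\binom nj4^{-n-1},$$

where $\gamma_j^0$ is the same integral under $F_0$. Then $\gamma_s^0=0$.

A Bayes rule assigns treatment 1 after $j$ successes when $\gamma_j^\pm>0$. Posterior means are nondecreasing in $j$, so each Bayes rule has a fixed cutoff. At $j=s$ the two Bayes rules disagree, while any STR has the same conditional choice probabilities under both priors. Its two Bayes shortfalls thus sum to at least $\binom ns4^{-n-1}$. One of them is at least $\binom ns4^{-n}/8$.

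Taking $s=\lfloor n/2\rfloor$, for which $\binom ns\ge2^n/(2\sqrt n)$, proves (c).

For (d), take $s=0$. The CS rule then assigns treatment 1 exactly when there is at least one success. Under one prior $\gamma_0<0<\gamma_1$, so the CS rule is Bayes. Under the other $\gamma_0>0$, so assigning treatment 1 to everyone is Bayes. Under either prior the $\bar y_{x1}$ are independent with mean $1/2$, and $\lambda\le1/4$. By Hoeffding's inequality, the US rule assigns treatment 1 except with probability at most $e^{-K/8}$. This proves (d).

*Part (e):* The construction places the secret-sharing scheme of Shamir (1979) in the fine detail of the outcomes. Let $y(0)=1/2$, $\delta=1/(4\sqrt n)$, and $\eta=1/(128\sqrt n)$. Let $\mathbb F$ be a prime field with more than $n^2$ elements.

For $\theta=\pm1$, let $b_\theta$ be the $\mathrm{Bin}(n,1/2+\theta\delta)$ probability function. Put $m(s)=\min_\theta b_\theta(s)$. By (A5), $\sum_sm(s)\ge1/4$.

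Define two priors, indexed by $\omega=\pm1$, as follows. Independently in each cell, draw a fair sign $\theta$. Given $\theta$, draw independent bits $\xi_0,\dots,\xi_n$ with

$$\Pr(\xi_s=1\mid\theta)=\frac12+\frac{\omega\theta\,m(s)}{2b_\theta(s)}.$$

Independently for each $s$, draw polynomials $f_s$ and $h_s$ over $\mathbb F$, of degrees less than $s$ and $n-s$, uniformly subject to $f_s(0)+h_s(0)=\xi_s$. A polynomial of degree less than zero is the zero polynomial.

These draws determine the cell's distribution of $y(1)$. Each person has a Bernoulli indicator $I$ with mean $1/2+\theta\delta$, and an independent uniform point $u\in\mathbb F\setminus\{0\}$. The person's tag is $(u,f_0(u),\dots,f_n(u))$ if $I=1$, and $(u,h_0(u),\dots,h_n(u))$ if $I=0$. The outcome is a number in $[0,1]$, within $\eta$ of $I$, that encodes $I$ and the tag by a fixed one-to-one map.

Condition on the indicators and points in a sample, and suppose that $s$ indicators equal one. If $s'>s$, some polynomial of degree less than $s'$ vanishes at those $s$ subjects' points but not at zero. Adding its multiples to $f_{s'}$ changes $\xi_{s'}$ without changing the data. The distribution of the data therefore does not depend on $\xi_{s'}$. For $s'<s$, the same argument applies to $h_{s'}$.

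Hence the prior affects the data only through the joint distribution of $(s,\xi_s)$. Each pair $(s,0)$ and $(s,1)$ has probability $[b_1(s)+b_{-1}(s)]/4$, whatever $\omega$ may be. The two priors generate identical data distributions.

The $n$ points are distinct with probability $\rho\ge1/2$. In that event, interpolation recovers $f_s$ and $h_s$, and so $\xi_s$. Consider the rule that assigns treatment 1 exactly when the points are distinct and $\xi_s=1$. The prior mean of its expected welfare is within $\eta$ of

$$\frac12+\rho\,\delta\,E[\theta\xi_s]=\frac12+\frac{\omega\rho\delta}2\sum_sm(s).$$

The last term has absolute value at least $2\eta$. The two prior means of expected welfare therefore differ by at least $2\eta$, while every estimator has the same mean under both. This proves (e). Q.E.D.

*Attainment of the exponent in (c):* Replace $H_{xt}$ in (13) by $G_{xt}$, and use the cutoff menu with $s\equiv1$. Each cell's error is bounded by a number depending only on $n$, and it involves at most $2^n$ arguments of $\tau$ per treatment. By (A1) and (A2),

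$$E\sup_\tau|\hat V(\tau)-V(\tau)|\le96n^52^{-n}+o(1)$$

as $K\to\infty$, uniformly over populations. The maximizing rule falls short by at most twice this amount.
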